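\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eps}{\varepsilon}

\title{A direct proof that optimal targeting\\ in super-modular games is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding whether controlling a given number of players can drive a binary super-modular game to its greatest Nash equilibrium, when utilities can be evaluated in polynomial time. Como, Durand, and Fagnani proved that this problem is NP-complete. We give a short proof that uses no graph, no gadget, and no intermediate problem. The fraction of violated clauses of a 3-SAT instance is subtracted from the marginal utility of a majority rule, and this perturbation is too small to destroy super-modularity. The resulting utilities are polynomials of degree at most four. Hardness for the majority game on simple graphs, which the original proof also yields, is recovered separately by a known reduction.
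\end{abstract}

\section{Introduction}

Why is it hard to choose the few players who can tip a game from its least to its greatest Nash equilibrium? For super-modular games with binary actions, this paper gives an elementary answer. Super-modularity compares nested sets of players, and distinct sets of the same size are never nested. Among the sets of one size, we are therefore free to prescribe which ones tip the game, and we can let them be the solutions of a satisfiability problem.

The formulation we use is that of Como, Durand, and Fagnani \cite{CDF}; tipping sets in games with increasing differences had been considered in \cite{HK}. Theorem 1 of \cite{CDF} states that deciding the existence of a \emph{sufficient control set} of at most a given size is NP-complete. Its proof encodes a 3-SAT instance in the majority game on a graph with six classes of nodes and four types of links. A truth assignment is then read from a control set after an exchange argument has put that set in a normal form.

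A shorter proof, the simplest one we know of, comes from the literature on target set selection \cite{KKT,Chen,DR}. When every node of a graph waits for all of its neighbors, the target sets are exactly the vertex covers (see \cite{Chen} and \cite[Lemma 4]{DKS}). Attaching leaves turns these thresholds into majority thresholds \cite[Section 5]{DKS}, a case whose hardness is attributed there to Peleg. On this route, the encoding of clauses and of consistency between literals is left to the proof that vertex cover is NP-hard \cite{Karp}.

The idea we borrow comes instead from circuit complexity. Any Boolean function on the vectors of one Hamming weight extends to a monotone function, called a \emph{slice function} \cite{Berkowitz,Wegener}, and the middle slice can carry an NP-complete problem \cite{Dunne}. In a similar spirit, Dang, Qi, and Ye \cite[Sections 4 and 5]{DQY} hide a predicate in a unit perturbation of a monotone map, in order to show that uniqueness of a Tarski fixed point is hard to decide.

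Our contribution is to apply this idea to optimal targeting, where we have not seen it used. The whole reduction is the formula \eqref{eq:game}, and its analysis uses nothing about clauses except that a fraction lies between $0$ and $1$. It is about as long as the single step from vertex cover to target sets, and it replaces the entire chain starting from 3-SAT. The games it produces have polynomial utilities of degree at most four and are in general not network coordination games. For the restriction to the majority game we claim no new idea: we write out the known chain of reductions, so that this consequence of the proof in \cite{CDF} is retained. The only result used without proof is the NP-hardness of 3-SAT \cite{Cook,Karp}.

Section \ref{sec:model} contains the definitions and Section \ref{sec:hard} the proof of NP-completeness. The two sections after it are complements. Section \ref{sec:majority} treats the majority game, and Section \ref{sec:MC} gives a brief proof of the other theorem of \cite{CDF}, which concerns a randomized search algorithm. Section \ref{sec:conclusion} concludes.

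As for notation, $\one_{\mc S}$ is the indicator vector of a set $\mc S$, while $\zero$ and $\one$ are the constant vectors. Binary vectors are ordered entrywise, $\|\x\|_1$ is the number of ones in $\x$, and $(a,\x_{-i})$ is $\x$ with its $i$-th entry set to $a$.

\section{Problem formulation and a basic property}\label{sec:model}

A game has players $\V=\{1,\dots,n\}$, profile space $\X=\{0,1\}^n$, and utilities $u_i:\X\to\mathbb R$. The marginal utility of player $i$ is
$$\Delta_i(\x)=u_i(1,\x_{-i})-u_i(0,\x_{-i})\,.$$
We keep the standing assumptions of \cite{CDF}.

\begin{assumption}\label{ass}
The game is super-modular, i.e., every $\Delta_i$ is non-decreasing. Moreover, $\zero$ and $\one$ are Nash equilibria, i.e., $\Delta_i(\zero)\le0\le\Delta_i(\one)$ for all $i$.
\end{assumption}

\begin{definition}[Sufficient control set]
An \emph{improvement path} from $\mc S\subseteq\V$ to $\V$ is a finite sequence of profiles from $\one_{\mc S}$ to $\one$ in which, at each step, one player outside $\mc S$ changes her action without lowering her utility. If such a path exists, $\mc S$ is a \emph{sufficient control set}. A sufficient control set of minimum size is \emph{optimal}.
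\end{definition}

A player may move many times along an improvement path, but once is enough. This is \cite[Lemma 1]{CDF}, whose argument we reproduce. It is not needed for the hardness proof in Section \ref{sec:hard}.

\begin{lemma}\label{lem:list}
In a super-modular game, $\mc S$ is a sufficient control set if and only if the players outside $\mc S$ can be listed as $i_1,\dots,i_l$ so that
\begin{equation}\label{eq:list}
\Delta_{i_h}\big(\one_{\mc S\cup\{i_1,\dots,i_{h-1}\}}\big)\ge0\,,\qquad h=1,\dots,l\,.
\end{equation}
\end{lemma}
\begin{proof}
Switching the players to $1$ in the order of such a list gives an improvement path. Conversely, given an improvement path, list the players outside $\mc S$ by the time of their first move. The profile $\x$ from which $i_h$ first moves satisfies $\Delta_{i_h}(\x)\ge0$ and $\x\le\one_{\mc S\cup\{i_1,\dots,i_{h-1}\}}$, and \eqref{eq:list} follows.
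\end{proof}

\section{Complexity of optimal targeting}\label{sec:hard}

The problem $SCS$ asks, given a game satisfying Assumption \ref{ass} and a positive integer $s$, whether there is a sufficient control set of size at most $s$. As in \cite{CDF}, checking Assumption \ref{ass} is not part of the problem. We make explicit a convention left implicit there: games are described in an \emph{efficient format}, meaning that the list of players and each utility value, a rational number, can be computed in time polynomial in the length of the description.

\begin{theorem}\label{thm:main}
The problem $SCS$ is NP-complete. More precisely, it belongs to NP for every efficient format, and it is NP-hard already for utilities that are polynomials of degree at most four, given by their rational coefficients.
\end{theorem}

We first deal with membership in NP, and then construct the hard games.

\begin{lemma}\label{lem:NP}
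For every efficient format, $SCS$ is in NP.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:list}, a certificate is a set $\mc S$ of size at most $s$ together with a list of the other players satisfying \eqref{eq:list}. Checking it takes at most $2n$ utility evaluations.
\end{proof}

Now let $s\ge3$, take $n=2s$ players, and let $f:\X\to[0,1]$ be an arbitrary function. Define
\begin{equation}\label{eq:game}
g(\x)=\|\x\|_1-s-f(\x)\,,\qquad u_i(\x)=x_i\,g(0,\x_{-i})\,.
\end{equation}
Thus any player who plays $0$ in a profile $\x$ gains exactly $g(\x)$ by switching to $1$. For $f\equiv0$, she is willing to switch when a majority of the others play $1$.

\begin{lemma}\label{lem:slice}
The game \eqref{eq:game} satisfies Assumption \ref{ass}. A set $\mc S$ of size at most $s$ is a sufficient control set for it if and only if $|\mc S|=s$ and $f(\one_{\mc S})=0$.
\end{lemma}
\begin{proof}
Raising one entry of $\x$ adds $1$ to $\|\x\|_1$ and at most $1$ to $f(\x)$. Hence $g$ is non-decreasing, and so is $\Delta_i(\x)=g(0,\x_{-i})$. Also, $\Delta_i(\zero)\le-s<0$ and $\Delta_i(\one)\ge s-2>0$.

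Let $|\mc S|\le s$, so that $\mc S\neq\V$. If $g(\one_{\mc S})<0$, no player outside $\mc S$ can make the first move. If $g(\one_{\mc S})\ge0$, all of them can switch to $1$ in any order, since $g$ is non-decreasing. Finally,
$$g(\one_{\mc S})=-(s-|\mc S|)-f(\one_{\mc S})$$
is a sum of two non-positive terms, so it is non-negative exactly when both vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:NP}, only hardness remains. Take a 3-SAT instance, that is, a nonempty list of clauses of three literals each, in variables $x_1,\dots,x_s$. Adding unused variables if needed, assume $s\ge3$. For $\x$ in $\{0,1\}^{2s}$, let
$$f(\x)=\text{the fraction of clauses violated by }(x_1,\dots,x_s)\,.$$
Every assignment $(x_1,\dots,x_s)$ extends to a profile with exactly $s$ ones, by a suitable choice of the last $s$ entries. So, by Lemma \ref{lem:slice}, the game \eqref{eq:game} has a sufficient control set of size at most $s$ if and only if the instance is satisfiable. The indicator that a clause is violated is a product of three factors of the form $x_j$ or $1-x_j$. Hence every $u_i$ is a polynomial of degree at most four that can be written down in polynomial time.
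\end{proof}

\begin{remark}
If utilities may be given as programs with a time bound written in unary, even the NP-hardness of 3-SAT can be dispensed with. Given an input of any problem in NP, with witnesses of length $s\ge3$, let $f(\x)$ be $0$ if the verifier accepts $(x_1,\dots,x_s)$ and $1$ otherwise. Lemma \ref{lem:slice} then gives hardness directly from the definition of NP.
\end{remark}

\begin{remark}
Lemma \ref{lem:slice} also gives an unconditional lower bound. The answer to $SCS$ is negative for $f\equiv1$, and becomes positive if $f$ is set to $0$ at any one profile with $s$ ones. Each utility value depends on $f$ at no more than one profile. Hence a deterministic algorithm that solves $SCS$ and accesses the game only by evaluating utilities must make at least $\binom{2s}{s}$ evaluations on the game with $f\equiv1$.
\end{remark}

\section{The special case of the majority game}\label{sec:majority}

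In the majority game on a simple graph, the utility of a node is the number of neighbors sharing its action. Thus $\Delta_i(\x)$ is the number of neighbors of $i$ playing $1$ minus the number playing $0$, and Assumption \ref{ass} holds. The proof below combines the textbook reduction to vertex cover \cite{Karp} with the arguments from \cite{Chen,DKS} recalled in the introduction.

\begin{proposition}
The problem $SCS$ is NP-complete for the majority game on simple graphs, with the graph given as input.
\end{proposition}
\begin{proof}
Membership follows from Lemma \ref{lem:NP}. Given a 3-SAT instance with $m$ clauses, let $\mc G$ have one node for each of the $3m$ occurrences of a literal. Link two nodes if they lie in the same clause or are negations of each other. An independent set of size $m$ is a consistent choice of one literal per clause. Taking complements, the instance is satisfiable if and only if $\mc G$ has a vertex cover (a set of nodes meeting every link) of size at most $2m$.

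Attach to each node $v$ as many new leaves as its degree $d_v\ge2$ in $\mc G$, and let $\mc B_v$ consist of $v$ and these leaves. It suffices to show that optimal sufficient control sets of the enlarged graph have the same size as minimum vertex covers of $\mc G$.

A vertex cover of $\mc G$ is a sufficient control set. Indeed, every other node $v$ of $\mc G$ has $d_v$ of its $2d_v$ neighbors in the cover and can switch to $1$, after which all leaves can follow.

Conversely, let $\mc S$ be a sufficient control set. The set $\{v:\mc B_v\cap\mc S\ne\emptyset\}$ has size at most $|\mc S|$, and we claim that it is a vertex cover. Otherwise, $\mc S$ misses $\mc B_v\cup\mc B_w$ for some link $\{v,w\}$ of $\mc G$. Consider the first player of $\mc B_v\cup\mc B_w$ to move along an improvement path from $\mc S$. She is either a leaf whose neighbor plays $0$, or one of the two centers, say $v$, with at most $d_v-1$ of her $2d_v$ neighbors playing $1$. In both cases the move lowers her utility, a contradiction.
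\end{proof}

\section{A randomized algorithm for optimal control sets}\label{sec:MC}

The algorithm of \cite{CDF} is the following Markov chain on $\X$, with a parameter $\eps$ in $[0,1]$. In state $\x$, draw a player $i$ uniformly at random. If $\Delta_i(\x)<0$, nothing changes. Otherwise, her action is flipped with probability $1$ if $x_i=1$, and with probability $\eps$ if $x_i=0$. Let $P^\eps$ be the transition matrix, and let $\mc Z$ be the set of states reachable from $\one$ when $\eps=0$.

The next result is \cite[Theorem 2]{CDF}, with ergodicity spelled out. The proof follows the original one, except that invariance is read from Lemma \ref{lem:list} without a further construction of paths.

\begin{theorem}
For a super-modular game and $0<\eps\le1$, the set $\mc Z$ is invariant. On it, the chain is irreducible and reversible, with stationary distribution $\mu^\eps_{\x}\propto\eps^{\|\x\|_1}$. It is aperiodic unless $\eps=1$ and $\Delta_i(\zero)\ge0$ for all $i$. As $\eps\to0$, $\mu^\eps$ tends to the uniform distribution on the indicators of optimal sufficient control sets.
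\end{theorem}
\begin{proof}
Since $\Delta_i$ does not depend on $x_i$, a descending path of the chain from $\one$ to $\one_{\mc S}$ is exactly a list satisfying \eqref{eq:list}, read backwards. So $\mc Z$ consists of the indicators of sufficient control sets. Downward transitions preserve $\mc Z$ by definition. Upward transitions do too, because by super-modularity \eqref{eq:list} remains true when a player is moved from the list into $\mc S$.

If $x_i=0$ and $\y=(1,\x_{-i})$, then
$$\eps^{\|\x\|_1}P^\eps_{\x,\y}=\eps^{\|\y\|_1}P^\eps_{\y,\x}\,,$$
both sides being $\eps^{\|\y\|_1}/n$ if $\Delta_i(\x)\ge0$ and $0$ otherwise. This proves reversibility with respect to $\mu^\eps$. It also shows that every state of $\mc Z$, being reachable from $\one$, leads back to $\one$. The limit of $\mu^\eps$ follows from its formula.

Finally, let $\x$ be a minimal element of $\mc Z$. If some $x_i=1$, then $\Delta_i(\x)<0$ by minimality, so $P^\eps_{\x,\x}>0$. If $\x=\zero$, then $P^\eps_{\x,\x}>0$ outside the stated exception. This gives aperiodicity.
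\end{proof}

In the exceptional case the chain is the simple random walk on the cube, which has period two.

\section{Conclusion}\label{sec:conclusion}

We have derived the NP-hardness of optimal targeting from one observation: subtracting any $[0,1]$-valued function from $\|\x\|_1$ leaves it non-decreasing. Consequently, for $2s\ge6$ players, every family of $s$-element sets is the family of sufficient control sets of size at most $s$ of some super-modular game. The argument uses the freedom to choose the utilities. When these are fixed in advance, as in the majority game, the instance has to be encoded in the graph, and the route through vertex cover remains the shortest that we know.

\begin{thebibliography}{99}

\bibitem{Berkowitz} S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

\bibitem{Chen} N.~Chen. On the approximability of influence in social networks. \emph{SIAM Journal on Discrete Mathematics}, 23(3):1400--1415, 2009.

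\bibitem{CDF} G.~Como, S.~Durand, and F.~Fagnani. Optimal targeting in super-modular games. arXiv:2009.09946, 2020. Journal version: \emph{IEEE Transactions on Automatic Control}, 67(12):6366--6380, 2022. We refer to the arXiv version.

\bibitem{Cook} S.~A. Cook. The complexity of theorem-proving procedures. In \emph{Proc.\ 3rd ACM Symposium on Theory of Computing}, pages 151--158, 1971.

\bibitem{DQY} C.~Dang, Q.~Qi, and Y.~Ye. Computations and complexities of Tarski's fixed points and supermodular games. arXiv:2005.09836, 2020.

\bibitem{DR} P.~A. Dreyer and F.~S. Roberts. Irreversible $k$-threshold processes: graph-theoretical threshold models of the spread of disease and of opinion. \emph{Discrete Applied Mathematics}, 157(7):1615--1627, 2009.

\bibitem{Dunne} P.~E. Dunne. The complexity of central slice functions. \emph{Theoretical Computer Science}, 44:247--257, 1986.

\bibitem{DKS} M.~Dvo\v{r}\'ak, D.~Knop, and \v{S}.~Schierreich. On the complexity of target set selection in simple geometric networks. \emph{Discrete Mathematics and Theoretical Computer Science}, 2024. arXiv:2307.06976.

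\bibitem{HK} G.~Heal and H.~Kunreuther. Supermodularity and tipping. NBER Working Paper 12281, 2006.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{Proc.\ 9th ACM SIGKDD Conference}, pages 137--146, 2003.

\bibitem{Wegener} I.~Wegener. On the complexity of slice functions. \emph{Theoretical Computer Science}, 38(1):55--68, 1985.

\end{thebibliography}

\end{document}
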